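\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\bA}{\boldsymbol{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Var}{\mathrm{Var}}

\title{Combinatorial Pure Exploration of Causal Bandits\\ without Enumerating the Interventions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In combinatorial pure exploration of causal bandits, a learner experiments on a causal model with $n$ variables in order to find the best intervention on at most $k$ of them. Polynomially many samples are known to suffice in several models, but the known general algorithms search through all of the roughly $n^k$ interventions. We show that this search is unnecessary when each variable takes each value with probability at least $\gamma$ given its parents. An $\varepsilon$-optimal intervention can then be found in time $(k/\gamma\varepsilon)^{O(k)}\poly(n)$ on every graph, with no condition on depth, treewidth, monotonicity or decay of influence. We prove this for binary generalized linear models, with polynomial sample complexity under the usual assumptions, and extend it to nonparametric models with hidden variables and small confounded components. Under the Gap Exponential Time Hypothesis, the dependence on each of $k$, $\gamma$ and $\varepsilon$ is optimal up to the constant in the exponent. In particular, for constant $\gamma$ and $\varepsilon$, the largest budget that can be handled in polynomial time has order $\log n/\log\log n$. The algorithm rests on a Parseval inequality for interventions, which bounds the number of strong interactions independently of the graph.
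\end{abstract}

\section{Introduction}

In a stochastic multi-armed bandit, a learner repeatedly pulls an arm and sees a random reward. The pure exploration version asks only for a good arm at the end, using few pulls \cite{LUCB}. In causal bandits \cite{LLR}, the arms are interventions in a causal model and the reward is a designated variable $Y$. Because the arms share the mechanisms of the model, one sample can be informative about many of them. This matters most when several variables can be set at once: with $n$ binary variables and a budget of $k$ targets there are more than $2^k\binom nk$ arms.

Xiong and Chen \cite{XC} gave gap-dependent algorithms for this combinatorial pure exploration (CPE) problem, both for the binary generalized linear model (BGLM) and for general graphs with hidden variables. For BGLM their sample complexity is polynomial in $n$. However, their algorithms update a confidence interval for every arm, and they name computational complexity as the first open direction. Feng and Chen \cite{FC} leave the same question for regret minimization. The obstacle appears to be fundamental, since a causal model can be a circuit that checks whether the $k$ chosen targets form a clique.

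That example uses variables that essentially never switch on by themselves. We show that the obstacle disappears once each target takes each value with probability at least $\gamma$, given its parents. We call $\gamma$ a \emph{floor}. It is a quantitative form of the positivity condition of causal inference, and for links with values in $[0,1]$ it follows from the assumptions of \cite{XC}. Our results are as follows.

\begin{itemize}
\item For BGLM on any graph, an $\varepsilon$-optimal action can be identified in time $(k/\gamma\varepsilon)^{O(k)}\poly(n)$ from passive observations (Theorem~\ref{thm:bglm}). The degree of the polynomial does not depend on $k$. The algorithm adapts to the gap between the two best actions.
\item A bound of the same form holds for arbitrary mechanisms with hidden variables, when the confounded components are small (Theorem~\ref{thm:general}). Some restriction on confounding is necessary (Theorem~\ref{thm:confounded}).
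\item If the model is known, no assumption on it is needed. In the same time one can compete with every action whose own targets are rarely set to improbable values (Theorem~\ref{thm:trim}).
\item Under Gap-ETH, time $k^{\Omega(k)}$ is necessary even to tell reward $0.9$ from reward $0.1$ in a known logistic model with a constant floor. The factors $\gamma^{-\Omega(k)}$ and $\varepsilon^{-\Omega(k)}$ are also necessary (Theorem~\ref{thm:lower}).
\end{itemize}

The reason is that a system with a floor can be viewed as intervening on itself, at each node independently. An intervention is then an ordinary conditioning event in a product space. Orthogonality shows that few groups of targets interact strongly, and this remains true after any partial intervention. We locate these groups and branch on them.

\paragraph{Related Work.}
Combinatorial interventions are studied in \cite{Yabe,FC,XC,Sawarni}. These papers reduce the number of samples, but all leave a maximization over the action set to be solved. Recent work on unknown interventional distributions \cite{Abouei} also has an explicit list of arms. Lee and Bareinboim \cite{LB} prune arms using the graph alone, which leaves order $n^k$ candidates when $Y$ has $n$ parents. Faster optimization is known under additional structure: a $1-1/e$ approximation for submodular rewards \cite{KKT}, an approximation scheme for bounded treewidth \cite{Maua}, and algorithms based on correlation decay in Ising models \cite{CM}. See \cite{LT} for influence maximization on acyclic graphs. We know of no earlier approximation scheme for arbitrary graphs whose exponent of $n$ is independent of $k$.

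Several of our tools are classical. Splitting a kernel along a lower bound is Nummelin's technique \cite{Nummelin}, and representing interventions by auxiliary parents is standard \cite{Pearl}. Lemma~\ref{lem:table} is the algorithm of Goldreich--Levin and Kushilevitz--Mansour \cite{GL,KM} on a product space. Heidari and Khardon \cite{HK} adapt that algorithm to Bayesian network distributions in order to learn DNF formulas. Branching on a few influential coordinates is used in \cite{BLQT} to learn decision trees. Fourier sparsity of the response to combined treatments is assumed in \cite{AAV}, whereas here approximate sparsity is proved. The lower bound uses von Neumann's multiplexing \cite{vN}.

\section{Model and Preliminaries}

\paragraph{Causal Models.}
A causal model consists of a directed acyclic graph and a conditional law for each node given its parents. The observed nodes $X_1,\dots,X_n,Y$ are binary and are listed in topological order. Hidden nodes are mutually independent, have no parents, and may have arbitrary domains. Join two observed nodes if they share a hidden parent; the connected classes are the \emph{c-components}. An action $a=do(S=s)$ fixes the values of its \emph{targets} $S\subseteq\{X_1,\dots,X_n\}$. We write $P_a$ and $\E_a$ for the resulting law and expectation, and $\mu(a)=\E_a[Y]$. The action $do()$ is passive observation, with law $P$.

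A BGLM has no hidden nodes, and every node $X$, including $Y$, equals $1$ with probability $f_X(\theta_X^*\cdot V_X)$. The link $f_X$ is known, $\theta^*_X$ is unknown, and $V_X$ lists the parents of $X$ together with a constant $1$. Let $D$ bound the length of $V_X$. The zero-mean noise term of \cite{XC} averages out and is omitted.

\paragraph{The Exploration Task.}
The action set $\bA$ has at least two elements, each with at most $k$ targets. It is closed under deleting targets, and membership can be tested in polynomial time. This covers cardinality budgets, costs, non-manipulable variables and forbidden combinations. Let $\mu^*=\max_{a\in\bA}\mu(a)$, and let $\Delta$ be the gap between the two best actions.

The learner knows the graph. In each round it plays an action and sees all observed nodes. Given $\varepsilon\in[0,1)$ and $\delta$, it must output $a\in\bA$ with $\mu(a)\ge\mu^*-\varepsilon$ with probability $1-\delta$. We put $\xi=\max\{\varepsilon,\Delta\}$ and assume $\xi>0$. Running time counts rounds, arithmetic operations and link evaluations. Every $\poly(\cdot)$ in an upper bound has absolute constant degree, apart from the cost of the membership test or of simulating a given model.

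\section{Interactions between Interventions}
\label{sec:inter}

Partition the observed nodes into \emph{blocks} $1,\dots,J$. They will be single nodes for BGLM and c-components for general graphs. Let $\Sigma_j$ be the set of non-null actions in $\bA$ whose targets lie in block $j$. A \emph{combination} $t$ chooses a set $T$ of blocks and an element $t_j\in\Sigma_j$ for each $j\in T$. Write $\|t\|=|T|$. Every action of $\bA$ is a combination with $\|t\|\le k$. The notation $t'\subseteq t$ means that $t'$ is obtained by dropping whole blocks, and $b\cup t$ is used only when $b$ and $t$ touch disjoint sets of blocks.

\begin{definition}[Representation]
Let $0<\gamma\le1/4$. A $\gamma$-representation of $\mu$ consists of independent variables $Z_j\in\Sigma_j\cup\{\bot\}$, with $\Pr[Z_j=\sigma]=\gamma$ for all $\sigma\in\Sigma_j$, and a function $F$ with values in $[0,1]$, such that
\[
\mu(t)=\E[F(Z)\mid Z_T=t]\qquad\text{for every combination }t\text{ on blocks }T.
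\]
A sampler with bias $\zeta$ takes any $z$ and returns a fresh random bit whose mean is within $\zeta$ of $F(z)$.
\end{definition}

\begin{assumption}[Floor]\label{ass:floor}
Every node targeted by some action takes each value with probability at least $\gamma$, given any values of its parents, including hidden ones. Here $\gamma\le1/4$ is known.
\end{assumption}

\begin{lemma}\label{lem:split}
Under Assumption~\ref{ass:floor}, $\mu$ has a $\gamma$-representation with single-node blocks. If the mechanisms are known, an unbiased sampler costs one simulation of the model.
\end{lemma}

The \emph{interaction} of $t$ in the presence of $b$ is
\[
I_b(t)=\sum_{t'\subseteq t}(-1)^{\|t\|-\|t'\|}\mu(b\cup t'),
\]
and we write $I(t)=I_{do()}(t)$. For one block it is the effect of adding $t$ to $b$. For two blocks it is the joint effect minus the two separate effects. M\"obius inversion gives
\begin{equation}\label{eq:mobius}
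\mu(b\cup t)=\sum_{t'\subseteq t}I_b(t'),\qquad I_b(t)=\sum_{b'\subseteq b}I(b'\cup t).
\end{equation}

\begin{lemma}[Parseval inequality for interventions]\label{lem:parseval}
If $\mu$ has a $\gamma$-representation, then for every combination $b$,
\[
\sum_t\gamma^{\|t\|}I_b(t)^2\le1,
\]
where $t$ ranges over all combinations on the blocks not touched by $b$.
\end{lemma}

The graph does not appear in this inequality. For instance, at most $(4/\gamma)^k\varepsilon^{-2}$ combinations with $\|t\|\le k$ have $|I(t)|>\varepsilon2^{-k}$. By \eqref{eq:mobius}, restricting any action to the blocks that they touch changes its reward by at most $\varepsilon$. So the number of nodes worth intervening on is bounded independently of $n$.

These nodes cannot be found by testing them one at a time, because a group may have a large joint effect while all its proper subsets have none. They can be found with a sampler.

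\begin{lemma}\label{lem:table}
Let $\tau\in(0,1)$, and suppose a sampler has bias at most $(\gamma/2)^k\tau^2/16$. In $\poly(n,\gamma^{-k},1/\tau)\log(2/\delta)$ time and sampler calls, with probability $1-\delta$, one can compute a table $\hat I$ with at most $4\gamma^{-2k}\tau^{-2}$ nonzero entries such that $|\hat I(t)-I(t)|\le\tau$ whenever $\|t\|\le k$.
\end{lemma}

Trying all actions on the blocks in this table would cost $2^{O(k^2)}$ for constant $\gamma$ and $\varepsilon$. Algorithm~\ref{alg:search} does better by applying Lemma~\ref{lem:parseval} again at every partial action. It charges each added block a factor that is only polynomial in $k$.

\begin{algorithm}[H]
\caption{Search$(\alpha,\delta)$}\label{alg:search}
\begin{algorithmic}[1]
\STATE Set $\tau=\alpha8^{-k}/2$ and $\lambda_r=\alpha/\big(2^r\binom kr\big)$ for $1\le r\le k$.
\STATE Compute $\hat I$ by Lemma~\ref{lem:table}. Define $\hat\mu(a)=\sum_{t\subseteq a}\hat I(t)$ and $\hat I_b(t)=\sum_{b'\subseteq b}\hat I(b'\cup t)$.
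\STATE Grow a tree from $do()$. The children of $b$ are the actions $b\cup t\in\bA$ with $\|t\|\ge1$ and $|\hat I_b(t)|\ge\lambda_{\|t\|}$.
\STATE Let $\mathcal L$ contain the actions in the tree and all their one-block extensions in $\bA$.
\RETURN $\hat\mu$, and the distinct actions $a_h,a_l\in\mathcal L$ with the largest and second largest $\hat\mu$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:search}
Suppose $\mu$ has a $\gamma$-representation with a sampler as in Lemma~\ref{lem:table}, and let $\alpha\in(0,1)$. With probability $1-\delta$, {\rm Search} makes $\poly(n,\gamma^{-k},1/\alpha)\log(2/\delta)$ sampler calls, runs in time $(k/\gamma\alpha)^{O(k)}\poly(n)\log(2/\delta)$, and for all $a\in\bA$ guarantees
\[
|\hat\mu(a)-\mu(a)|\le\alpha,\qquad
\hat\mu(a)\le\hat\mu(a_h)+\alpha,\qquad
\hat\mu(a)\le\hat\mu(a_l)+2\alpha\ \text{ if }a\ne a_h.
\]
\end{theorem}

When the model is known, the floor is needed only along the runs of the action we compete with. Call a target \emph{$\gamma$-plausible} in a run if its own mechanism, at the realized values of its parents, gives the assigned value probability at least $\gamma$. Define
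\[
\mu^\gamma(a)=\E_a\big[Y\cdot\ind\{\text{all targets of $a$ are $\gamma$-plausible}\}\big]\le\mu(a).
\]

\begin{theorem}\label{thm:trim}
Consider any known causal model, with arbitrary hidden variables, whose mechanisms can be evaluated and sampled in polynomial time. For any $0<\gamma\le1/4$ and $\varepsilon\in(0,1)$, one can find in time $(k/\gamma\varepsilon)^{O(k)}\poly(n)\log(2/\delta)$ an action $\hat a\in\bA$ that satisfies $\mu(\hat a)\ge\max_{a\in\bA}\mu^\gamma(a)-\varepsilon$ with probability $1-\delta$.
\end{theorem}

\section{Efficient Pure Exploration for BGLM}

Besides the floor, we use the following regularity condition.

\begin{assumption}\label{ass:link}
For known $B,M,\kappa>0$, every node satisfies $\|\theta_X^*\|_1\le B$, and $\kappa\le f_X'\le M$ on $[-B,B]$.
\end{assumption}

For the logistic link, the bound on $\theta_X^*$ alone gives the floor $1/(1+e^B)$, whatever the in-degree. More generally, Assumption 2 of \cite{XC} gives $f_X'\ge\kappa$ within distance $1$ of each $\theta_X^*\cdot V_X$. If $f_X$ takes values in $[0,1]$, this forces the floor $\kappa$.

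Assumption 3 of \cite{XC} says that each non-constant parent of a node takes each value with probability at least $\eta$, given the other parents. We do not require it, but it improves the sample bound. Set
\[
\Lambda=\min\{\gamma^{-k},\,8D^2/\eta\},
\]
where the second entry is infinite if that condition fails.

Algorithm~\ref{alg:main} halves its accuracy parameter until it can stop. For BGLM, Step 1 fits a surrogate model to passive observations and takes the sampler of Lemma~\ref{lem:split} for that model.

\begin{algorithm}[H]
\caption{Fast-CPE$(\varepsilon,\delta)$}\label{alg:main}
\begin{algorithmic}[1]
\FOR{$p=1,2,\dots$}
\STATE Set $\alpha=2^{-p}$ and $\delta_p=\delta/(4p^2)$.
\STATE \emph{Step 1.} With failure probability $\delta_p$, obtain a sampler for a $\gamma$-representation of a reward function that is within $\alpha$ of $\mu$ on $\bA$.
\STATE \emph{Step 2.} Compute $(\hat\mu,a_h,a_l)=\mathrm{Search}(\alpha,\delta_p)$ with this sampler.
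\IF{$5\alpha\le\varepsilon$ or $\hat\mu(a_h)-\hat\mu(a_l)>6\alpha$}
\RETURN $a_h$.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:bglm}
For a BGLM on any graph under Assumptions~\ref{ass:floor} and~\ref{ass:link}, with probability $1-\delta$, {\rm Fast-CPE} returns an $\varepsilon$-optimal action after $\widetilde O(n^2D\Lambda/\xi^2)$ passive observations, in time
\[
\Big(\frac{k}{\gamma\xi}\Big)^{O(k)}\poly\big(n,\log(1/\delta)\big).
\]
Both bounds suppress a polynomial in $B,M,1/\kappa$, and $\widetilde O$ also suppresses logarithms of $n,\Lambda,1/\xi,1/\delta$.
\end{theorem}

With the $\eta$-condition, the sample bound is $\widetilde O(n^2D^3/\eta\xi^2)$. This is the order that \cite{XC} pays in the worst case to estimate actions from observations. Their bound uses all the gaps, so it can be smaller when few actions are nearly optimal. The gain here is in time, where $n^k$ is replaced by a fixed power of $n$.

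The proof with $\Lambda=\gamma^{-k}$ allows $V_X$ to be any known $0/1$ feature vector of earlier nodes. Hence it suffices to know a topological order. Indicator features with the identity link also cover arbitrary mechanisms of in-degree $O(\log n)$.

\section{Efficient Pure Exploration for General Graphs}

\subsection{Algorithm for Graphs with Hidden Variables}

We now allow arbitrary mechanisms and hidden variables, and take the c-components $C_1,\dots,C_J$ as blocks. For an assignment $x$ of the observed nodes, let $Q_j(x)$ be the probability that $C_j$ takes the values $x_{C_j}$ when every $X_i$ outside $C_j$ is set to $x_i$. The following condition is similar to the strong positivity used in \cite{BGKMV}. It does not refer to hidden values.

\begin{assumption}\label{ass:comp}
Every c-component has at most $c$ nodes. For a known $\beta>0$, we have $Q_j(x)\ge\beta$ for all $x$ whenever $\Sigma_j\ne\emptyset$.
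\end{assumption}

Without hidden variables this is Assumption~\ref{ass:floor} with floor $\beta$. The idea is to write each $Q_j$ as a mixture of its own interventional versions and a remainder. The remainder need not come from a causal model on the given graph. It is still a valid rule for generating $C_j$ in topological order, and Step 1 can simulate it by experiments without learning the whole model.

\begin{theorem}\label{thm:general}
Under Assumption~\ref{ass:comp}, put $\gamma=\beta3^{-c}/2$.
\begin{enumerate}
\item[(a)] Suppose that any intervention may be played during exploration. Then, whatever the in-degree, with probability $1-\delta$, {\rm Fast-CPE} returns an $\varepsilon$-optimal action of $\bA$ after $\poly(n,\gamma^{-k},1/\xi)\log(2/\delta)$ rounds, in time $(k/\gamma\xi)^{O(k)}\poly(n)\log(2/\delta)$.
\item[(b)] Suppose that $Q_j\ge\beta$ for all $j$ and that each node has at most $d$ observed parents. Then the same holds when only actions in $\bA$ may be played, with an extra factor $\beta^{-cd}$ in both bounds.
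\end{enumerate}
\end{theorem}

Part (a) follows the protocol of \cite{Sawarni}, and part (b) follows that of \cite{XC}. Neither part needs an action to be identifiable from observations.

\subsection{Lower Bounds}

We use the randomized Gap Exponential Time Hypothesis (Gap-ETH) \cite{Dinur,MR}. It asserts that, for some constants $c_0,g_0>0$, no randomized algorithm running in time $2^{c_0N}$ distinguishes satisfiable 3-CNF formulas with $N$ variables and $O(N)$ clauses from those in which every assignment violates a $g_0$ fraction of the clauses. In this subsection $\bA$ contains all actions with at most $k$ targets.

\begin{theorem}\label{thm:lower}
Under Gap-ETH, the following hold for randomized algorithms that are given the entire model.
\begin{enumerate}
\item[(a)] For some constant $c_1>0$, time $k^{c_1k}\poly(n)$ does not suffice to distinguish $\mu^*\ge0.9$ from $\mu^*\le0.1$ in logistic BGLMs for which $B,\gamma,\kappa,\eta$ are absolute constants.
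\item[(b)] For no function $h$ does time $h(k)\gamma^{-o(k)}\poly(n)$ suffice for the same task in logistic BGLMs with floor $\gamma$.
\item[(c)] For no function $h$ does time $h(k)\varepsilon^{-o(k)}\poly(n)$ suffice to find an $\varepsilon$-optimal action when the $X_i$ are independent fair coins and the mechanism of $Y$ is a given quadratic polynomial.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:threshold}
Consider logistic BGLMs with $B=35$, fixed $\varepsilon\in(0,1/2]$, $\delta=1/4$, and budgets $k\le K(n)$. CPE can be solved in polynomial time if $K(n)=O(\log n/\log\log n)$. Under Gap-ETH it cannot if $K(n)=\omega(\log n/\log\log n)$.
\end{corollary}

The last result is unconditional. With one large c-component, the few relevant nodes still exist by Lemma~\ref{lem:parseval}, but experiments cannot locate them quickly.

\begin{theorem}\label{thm:confounded}
Fix $k$ and let $\varepsilon=4^{-k-2}$. For large $n$ there is a graph with hidden variables, and a family of models on it with floor $1/4$, for which any algorithm that outputs an $\varepsilon$-optimal action within $N$ rounds with probability $1/2$ has $N=\Omega_k(n^{k/3})$. This holds even if any intervention may be played.
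\end{theorem}

\section{Future Work}

Our sample bounds depend only on the smallest gap, and we have not optimized the polynomials. It is open whether instance-optimal sample complexity is compatible with the running time above. Another direction is to identify the large c-components that still permit efficient exploration. Finally, we have not tested the algorithm in experiments, and a practical version would need much smaller constants.

\appendix
\section*{Appendix}

\section{Proofs of the Theorems}

\subsection{Proof of Theorem~\ref{thm:search}}

Assume the event of Lemma~\ref{lem:table}. By \eqref{eq:mobius}, the errors of $\hat\mu(a)$ and of $\hat I_b(t)$, for $a$ and $b\cup t$ in $\bA$, are at most $2^k\tau=\alpha4^{-k}/2$. This is at most $\lambda_r/2$ for every $r$, and it gives the first guarantee.

\emph{Running time.} If $b\cup t$ is a child of $b$ with $\|t\|=r$, then $|I_b(t)|\ge\lambda_r/2\ge\alpha(2k)^{-r}/2$. By Lemma~\ref{lem:parseval}, the number of such children is at most
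\[
4\alpha^{-2}(4k^2/\gamma)^r\le R^r,\qquad\text{where }R=16k^2/(\gamma\alpha^2).
\]
A path from the root to an action on $j$ blocks splits $j$ into an ordered sum of positive increments, in one of at most $2^j$ ways. So the tree has at most $\sum_{j\le k}(2R)^j\le2(2R)^k$ vertices. The value $\hat I_b(t)$ vanishes unless $t$ is contained in a nonzero entry of the table. Hence the children of $b$ are found by scanning at most $2^k$ subsets of each entry. Each vertex has at most $J/\gamma$ one-block extensions, because $|\Sigma_j|\le1/\gamma$. The stated bounds follow.

\emph{Coverage.} Fix $a\in\bA$. Starting at the root, move to a child contained in $a$ for as long as one exists, and let $b\subseteq a$ be the last vertex. All sub-actions of $a$ lie in $\bA$, so every non-null $t\subseteq a\setminus b$ has $|\hat I_b(t)|<\lambda_{\|t\|}$. Thus, whenever $b\subseteq a'\subseteq a$,
\begin{equation}\label{eq:flat}
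|\hat\mu(a')-\hat\mu(b)|=\Big|\sum_{t\subseteq a'\setminus b,\ \|t\|\ge1}\hat I_b(t)\Big|\le\sum_{r=1}^k\binom kr\lambda_r\le\alpha.
\end{equation}
Taking $a'=a$ gives the second guarantee, and also the third if $b\ne a_h$. If $b=a_h\ne a$, add one block of $a$ to $b$. This gives $a'\in\mathcal L\setminus\{a_h\}$, and two uses of \eqref{eq:flat} give $\hat\mu(a)\le\hat\mu(a')+2\alpha\le\hat\mu(a_l)+2\alpha$. \qed

\subsection{Proof of Theorem~\ref{thm:trim}}

Use single-node blocks with $\Sigma_i=\{0,1\}$ for each $X_i$. Generate an untargeted node as $X_i=\ind\{\Gamma_i<p_i\}$, where $p_i$ is its conditional probability and the $\Gamma_i$ are independent and uniform on $[0,1]$. Let $Z_i$ be $1$ if $\Gamma_i<\gamma$, be $0$ if $\Gamma_i\ge1-\gamma$, and be $\bot$ otherwise.

For $b\in\bA$, let $Y^b$ be the reward of the run under $b$, multiplied by the indicator that all targets of $b$ are $\gamma$-plausible. For $t$ on a set $T$ of other nodes, put $\nu_b(t)=\E[Y^b\mid Z_T=t]$. By construction $\nu_b$ has a $\gamma$-representation with an unbiased sampler, and $\nu_b(do())=\mu^\gamma(b)$.

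We claim that $\nu_b(t)\ge\mu^\gamma(b\cup t)$. Run $b$ and $b\cup t$ with the same randomness, conditioned on $Z_T=t$. The second run does not use $\Gamma_T$, so its law is unchanged. Suppose all its targets are plausible. Then the two runs agree, by induction in topological order: at $i\in T$, plausibility and $Z_i=t_i$ force $\ind\{\Gamma_i<p_i\}=t_i$. Hence $Y^b\ge Y^{b\cup t}$, which proves the claim.

Let $\alpha=\varepsilon/4$. Grow the tree of Algorithm~\ref{alg:search}, but at each vertex $b$ replace $\hat I_b$ by a new table for $\nu_b$. Compute it by Lemma~\ref{lem:table} with accuracy $\alpha4^{-k}/2$ and failure probability $\delta/(4(2R)^k)$. Lemma~\ref{lem:parseval}, applied to $\nu_b$, gives the same bound on the size of the tree. For any $a\in\bA$, the descent above ends at some $b\subseteq a$ where each interaction of $\nu_b$ on $r\ge1$ targets of $a\setminus b$ is at most $3\lambda_r/2$ in absolute value. Therefore
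\[
\mu^\gamma(a)\le\nu_b(a\setminus b)\le\mu^\gamma(b)+3\alpha/2.
\]
Estimate $\mu^\gamma$ within $\alpha$ at every vertex by simulation, with total failure probability $\delta/2$, and output the best one. The loss is at most $7\alpha/2\le\varepsilon$, and $\mu\ge\mu^\gamma$. \qed

\subsection{Proof of Theorem~\ref{thm:bglm}}\label{sec:bglmproof}

\emph{The stopping rule.} Since $\sum_p2\delta_p<\delta$, assume that both steps succeed in every phase. Then $|\hat\mu-\mu|\le2\alpha$ on $\bA$, and Theorem~\ref{thm:search} gives $\mu^*\le\mu(a_h)+5\alpha$. If $\hat\mu(a_h)-\hat\mu(a_l)>6\alpha$, then every $a\ne a_h$ satisfies
\[
\mu(a)\le\hat\mu(a_l)+4\alpha<\hat\mu(a_h)-2\alpha\le\mu(a_h).
\]
So either stopping condition gives a correct output. If $\alpha<\Delta/10$, then $a_h$ is optimal and $\hat\mu(a_h)-\hat\mu(a_l)\ge\Delta-4\alpha>6\alpha$. Hence the algorithm stops no later than the first phase with $\alpha<\xi/10$, and all its phases have $\alpha\ge\xi/20$.

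\emph{Estimation.} To implement Step 1, take $N$ passive observations. Fix a node $X$ and drop its subscript. As in \cite{FC,XC}, use the convex loss $\int_0^{\theta\cdot V}(f(u)-X)\,du$. Projected gradient descent finds, in polynomial time, a point $\hat\theta$ that minimizes its empirical mean over $\|\theta\|_1\le B$ to within $1/N$. Define
\[
g_\theta=\int_{\theta^*\cdot V}^{\theta\cdot V}(f(u)-X)\,du,\qquad e(\theta)=\E\big[((\theta-\theta^*)\cdot V)^2\big].
\]
The integrand is bounded in absolute value by $L=1+2BM$. Since $\E[X\mid V]=f(\theta^*\cdot V)$,
\[
\E g_\theta\ge\tfrac\kappa2e(\theta),\qquad \E g_\theta^2\le L^2e(\theta),\qquad |g_\theta|\le2BL.
\]
Also, $g_\theta$ is $L$-Lipschitz in $\theta$ for the $\ell_1$ norm. Apply Bernstein's inequality on a $1/N$-net of the ball, which has at most $(1+2BN)^D$ points. With probability $1-\delta_p$, for all nodes and all $\theta$ in the ball,
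\[
\E g_\theta\le2\widehat\E g_\theta+\poly(B,M,1/\kappa)\,\frac{D\log(2+2BN)+\log((n+1)/\delta_p)}{N},
\]
where $\widehat\E$ is the empirical mean. As $\widehat\E g_{\hat\theta}\le1/N$, we obtain $e(\hat\theta)=\widetilde O(D/N)$.

\emph{Transfer to interventions.} For every vector $w$ and every $a\in\bA$,
\begin{equation}\label{eq:transfer}
\E_a[(w\cdot V)^2]\le\Lambda\,\E[(w\cdot V)^2].
\end{equation}
Indeed, $P_a$ is obtained from $P$ by replacing at most $k$ factors, each at least $\gamma$, by indicators. So $P_a\le\gamma^{-k}P$ pointwise. Under the $\eta$-condition, conditioning on the other parents gives $\E[(w\cdot V)^2]\ge\eta w_i^2/2$ for each non-constant coordinate $i$. Summing over these coordinates, every possible value $v$ of $V$ satisfies
\[
|w\cdot v|\le|\E[w\cdot V]|+\sum_i|w_i|\le\big(1+D\sqrt{2/\eta}\big)\sqrt{\E[(w\cdot V)^2]}.
\]
This proves \eqref{eq:transfer}.

Let the surrogate use the probabilities $f_X(\hat\theta_X\cdot V_X)$, clipped to $[\gamma,1-\gamma]$ at possible targets and to $[0,1]$ elsewhere. Clipping does not increase the error, and the surrogate satisfies Assumption~\ref{ass:floor}. Couple the two models under $a$ in topological order, and sum the probabilities of a first disagreement. The surrogate reward $\tilde\mu$ then satisfies
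\[
|\tilde\mu(a)-\mu(a)|\le M\sum_X\E_a\big|(\hat\theta_X-\theta_X^*)\cdot V_X\big|\le M\sum_X\sqrt{\Lambda\, e(\hat\theta_X)}.
\]
This is at most $\alpha$ for $N=\widetilde O(n^2D\Lambda/\alpha^2)$. Lemma~\ref{lem:split} supplies the sampler, which uses no further rounds. Summing over phases, and using $\Lambda\le\gamma^{-k}$ for the time bound, completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:general}}

\emph{The representation.} For $\sigma\in\Sigma_j\cup\{do()\}$, define $Q_j^\sigma(x)$ like $Q_j(x)$, but with $\sigma$ also applied. Different c-components have independent hidden parents, which gives the factorization of \cite{TP}:
\begin{equation}\label{eq:factor}
P_t(x)=\prod_jQ_j^{t_j}(x),
\end{equation}
where $t_j=do()$ on untouched blocks. Put
\[
Q_j^\bot=\frac{Q_j-\gamma\sum_{\sigma\in\Sigma_j}Q_j^\sigma}{1-\gamma|\Sigma_j|},\qquad P^z(x)=\prod_jQ_j^{z_j}(x).
\]
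We have $Q_j^\bot\ge0$, since $Q_j^\sigma\le1$ and $\gamma|\Sigma_j|\le\beta/2$.

List $C_j$ in topological order. Let $Q^\sigma_{j,r}$ be $Q_j^\sigma$ summed over the values of all but its first $r$ members. Then $Q^\sigma_{j,0}=1$, and $Q^\sigma_{j,r}$ depends only on the coordinates of $x$ up to the $r$-th member. Both properties are preserved by affine combinations, so they hold for $\sigma=\bot$ too. Hence $Q^{z_j}_{j,r}/Q^{z_j}_{j,r-1}$ is a conditional law for the $r$-th member given the earlier nodes, wherever the denominator is positive. The product of these laws is $P^z$, which is therefore a probability distribution.

Let $F(z)=P^z(Y=1)$. The $Z_j$ are independent and $\E[Q_j^{Z_j}(x)]=Q_j(x)$. By \eqref{eq:factor}, $\E[P^Z(x)\mid Z_T=t]=P_t(x)$. Thus $F$ is a $\gamma$-representation of $\mu$.

\emph{The sampler.} Suppose that for any $j,r,x$ and $\sigma\in\Sigma_j\cup\{do()\}$, fresh experiments estimate $Q^\sigma_{j,r}(x)$ with mean absolute error $\rho$. The defining formula then estimates $Q^\bot_{j,r}(x)$ with mean absolute error at most $3\rho$.

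Given $z$, generate the nodes in topological order. At the $r$-th member of $C_j$, let $u_0,u_1$ be the values of $Q^{z_j}_{j,r}$ at the two extensions of the current prefix. Estimate them, clip the estimates at zero, and output $1$ with probability $\hat u_1/(\hat u_0+\hat u_1)$, or $1/2$ if both vanish. This probability differs from $u_1/(u_0+u_1)$ by at most
\[
\frac{|\hat u_0-u_0|+|\hat u_1-u_1|}{u_0+u_1},\qquad\text{where }u_0+u_1=Q^{z_j}_{j,r-1}(x).
\]
Under $P^z$, the expectation of $1/Q^{z_j}_{j,r-1}$ is at most $2^{r-1}$. To see this, note that the division cancels the factor of $C_j$ in the law of the prefix, and the remaining factors sum to one for each assignment of the first $r-1$ members. So, in a coupling with $P^z$, the first disagreement occurs at this node with probability at most $3\cdot2^c\rho$. The sampler, which returns the generated $Y$, has bias at most $3(n+1)2^c\rho$.

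\emph{Part (a).} Play $\sigma$ and set every $X_i$ outside $C_j$, using the generated values for earlier nodes and $0$ for later ones. The empirical frequency from $O(\rho^{-2})$ rounds estimates $Q^\sigma_{j,r}(x)$.

\emph{Part (b).} Play $\sigma\in\bA$ alone, $m$ times. Write $Q^\sigma_{j,r}=\prod_{s\le r}h_s$, where $h_s$ is the conditional probability under $P_\sigma$ of the $s$-th member given all earlier nodes. It depends only on the set $H_s$ of earlier nodes that belong to $C_j$ or are parents of $C_j$.

Given any past, a node outside $C_j$ takes each value with probability at least $\beta$, because this probability is a ratio with numerator at least $\beta$ and denominator at most $1$. So $H_s$ agrees with $x$ with probability at least $\beta^{cd}Q^\sigma_{j,s-1}(x)$. Estimate $h_s$ by the frequency $\hat h_s$ among the matching rounds, or by $1/2$ if there are none. Its mean absolute error is $O\big((m\beta^{cd}Q^\sigma_{j,s-1}(x))^{-1/2}\big)$. Telescoping gives
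\[
\E\Big|\prod_{s\le r}\hat h_s-\prod_{s\le r}h_s\Big|\le\sum_{s\le r}Q^\sigma_{j,s-1}(x)\,\E|\hat h_s-h_s|=O\big(c\,(m\beta^{cd})^{-1/2}\big),
\]
where terms with $Q^\sigma_{j,s-1}(x)=0$ vanish. Hence $m=O(c^2\beta^{-cd}\rho^{-2})$ suffices.

Since $3^c\le1/\gamma$, a call with the bias required by Search costs $\poly(n,\gamma^{-k},1/\alpha)$ rounds and time, multiplied by $\beta^{-cd}$ in part (b). Theorem~\ref{thm:search} and the stopping argument of Appendix~\ref{sec:bglmproof} finish the proof. \qed

\subsection{Proof of Theorem~\ref{thm:lower} and Corollary~\ref{cor:threshold}}

\emph{The starting problem.} By the linear-size reduction of \cite{PY}, we may assume that each variable of the formula occurs a bounded number of times. Encode truth values by $\pm1$. A clause with $r\le3$ distinct variables is satisfied exactly when its literals and $r-1$ new sign variables can sum to $1$. We obtain a system of equations $L_e(y)=1$ in $N_0$ sign variables. Each equation has at most five variables, with coefficients $\pm1$, and variable $j$ occurs in $w_j\le w$ equations. Either the system is solvable, or every assignment violates at least $2gN_0$ equations. Deciding which is impossible in time $2^{c_2N_0}$. Here $w,g,c_2$ are positive constants.

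Let $\ell\le N_0/(4w+1)$. Greedily color the variables with $4w+1$ colors so that no equation repeats a color. Cut each color class into \emph{groups} of size $\ell$, padding with unused variables. Let $k$ be the number of groups and $N=k\ell\le2N_0$. In the unsolvable case, at least $gN$ equations are always violated. Put $q=2^\ell$. The model will have a root $(i,\sigma)$ for each group $i$ and each assignment $\sigma\in\{\pm1\}^\ell$ of that group.

\emph{From circuits to logistic models.} Take a circuit on the roots with $\Gamma\to\infty$ inputs and gates, built from NAND gates with bounded fan-out. Represent each input and each gate by a bundle of $W=100k\Gamma$ nodes, with the following logits.
\begin{itemize}
\item A node in the bundle of a root $x\in\{0,1\}$ has logit $10x-5$.
\item A node in the bundle of a gate has logit $15-10m_1-10m_2$, where $m_1,m_2$ are the averages of its input bundles.
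\item $Y$ has logit $10m-5$, where $m$ is the average of the output bundle.
\end{itemize}
Thus $\|\theta^*\|_1\le35$ at these nodes.

If the inputs of a bundle are within $0.1$ of their Boolean values, its logit has the right sign and magnitude at least $3$. Its untargeted nodes then err independently with probability below $0.05$. At most $W/100$ of its nodes are targets. By Hoeffding's inequality, its average is within $0.1$ of the right value except with probability $e^{-0.0032W}$. So under every action, $\mu$ is within $0.02+o(1)$ of the probability that the circuit accepts the roots.

\emph{Part (b).} Let each root be $1$ with probability $\gamma=1/(100kq)$. The circuit accepts if exactly one root in each group is $1$ and these roots spell a solution. In the solvable case, setting the right $k$ roots gives acceptance probability at least $0.99$. In the other case the circuit never accepts. Choose $\ell$ proportional to $N_0$, so that $k$ is large but bounded. Both $n$ and $1/\gamma$ are $2^{O(N_0/k)}$, so the assumed algorithm would run in time below $2^{c_2N_0}$.

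\emph{A quadratic test.} For the other parts the roots are fair signs $\phi_{i,\sigma}$. For a variable $j$ in group $i$, put $y_j=\sum_\sigma\sigma_j\phi_{i,\sigma}$ and $s_i=\sum_\sigma\phi_{i,\sigma}$. Define
\[
\cE(\phi)=\frac1N\sum_e(L_e(y)-1)^2+\frac1N\sum_j(w-w_j)y_j^2+\frac{2w}k\sum_i(s_i-1)^2,
\]
and write this as $\|A\phi-v\|_2^2$. No equation contains two variables of one group, so every diagonal entry of $A^\top A$ equals $3w/k$. By Cauchy--Schwarz, the operator norm satisfies $\|A\|^2\le7wq/k$. Consequently
\[
\|A^\top A\|_F^2\le\|A\|^2\,\mathrm{tr}(A^\top A)\le21w^2q^2/k.
\]

Consider an action that sets $r\le k$ roots. Let $\bar\phi$ equal the assigned signs on these roots and $0$ elsewhere, and let $e_0=\sum_j(w-w_j)/N$. In the solvable case, setting the $k$ roots of a solution to $+1$ gives $\cE(\bar\phi)=e_0$.

In the unsolvable case, every action has
\begin{equation}\label{eq:sound}
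\cE(\bar\phi)\ge e_0+g.
\end{equation}
To prove this, suppose $\nu k$ groups contain no target. Since $r\le k$, at most $\nu k$ groups contain two or more. Each remaining group contains exactly one target, so its $y_j$ are signs. Complete them arbitrarily to a full sign assignment, for which the first two sums of $\cE$ total at least $g+e_0$. Discarding the terms that involve the at most $2\nu N$ completed variables removes at most $w/N$ per variable from this lower bound, hence at most $2\nu w$. The groups with no target contribute $2\nu w$ to the third sum. All terms are nonnegative, so \eqref{eq:sound} follows.

Now let $\Psi=\cE(\phi)-3w(q-1)$. Expand around $\bar\phi$ in the $kq-r$ free signs. The linear and quadratic parts are uncorrelated, so
\begin{align*}
\E_a\Psi&=\cE(\bar\phi)+\frac{3w}k(k-r),\\
\Var_a\Psi&\le4\|A\|^2\cE(\bar\phi)+2\|A^\top A\|_F^2\le\frac{28wq\,\cE(\bar\phi)+42w^2q^2}k.
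\end{align*}

\emph{Part (a).} Take $\ell=\lfloor\frac14\log_2N_0\rfloor$. Then $k=\Theta(N_0/\log N_0)$ and $q^2/k\to0$. Let the circuit accept when $\Psi\le e_0+g/2$; it has size $\poly(N_0)$. By Chebyshev's inequality, the action given by a solution is accepted with probability $1-o(1)$. In the unsolvable case, \eqref{eq:sound} shows that each action is accepted with probability at most
\[
\frac{\Var_a\Psi}{(\cE(\bar\phi)-e_0-g/2)^2}=o(1),
\]
uniformly over actions. The resulting model has $n=\poly(N_0)$ nodes, and $k\log k=\Theta(N_0)$. This proves the time bound for small enough $c_1$.

The bound $B=35$ makes $\gamma$ and $\kappa$ absolute constants. For $\eta$, each root is a fair coin and is the only non-constant parent of its children. A bundle node has bounded total outgoing weight, and a logistic log-likelihood is $1$-Lipschitz in the logit. So its odds, given all other nodes, are bounded above and below by absolute constants.

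\emph{Part (c).} Choose $\ell$ as in part (b), and connect all roots directly to $Y$. We have $|\Psi|\le\Psi_0$ for some $\Psi_0=\Theta(q^2)$. Let $Y=1$ with probability $1/2-\Psi/(2\Psi_0)$. By the formula for $\E_a\Psi$, rewards can be computed exactly, and the optima in the two cases differ by at least $g/(2\Psi_0)$. Thus accuracy $\varepsilon=g/(4\Psi_0)$ decides the system. Both $n$ and $1/\varepsilon$ are $2^{O(N_0/k)}$, and we conclude as in part (b).

\emph{The corollary.} The positive half is Theorem~\ref{thm:bglm}, since $k\log k=O(\log n)$. For the negative half, pad the model of part (a) with isolated nodes to size $n=\lceil2^{c_3N_0}\rceil$. For every constant $c_3>0$ we have $k=O(\log n/\log\log n)$, so eventually $k\le K(n)$. Simulate the learner on this model and estimate the reward of its output. That reward is at least $0.4$ in the solvable case, with probability $3/4$, and is at most $0.1$ in the unsolvable case. A polynomial-time learner would therefore decide the system in time $2^{O(c_3N_0)}$, which is impossible for small $c_3$. \qed

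\subsection{Proof of Theorem~\ref{thm:confounded}}

Let $U_1,\dots,U_n$ be hidden fair bits, and let $X_i=U_i$ with probability $3/4$. All these nodes are parents of $Y$. Put $M_i=\ind\{X_i\ne U_i\}$. Under any action, the $M_i$ are independent of one another and of $(X_1,\dots,X_n)$. Their mean is $1/2$ at targets and $1/4$ elsewhere. For a set $T$ of size $k$, define a model by
\[
P(Y=1\mid X,U)=\frac12+\frac14\,\ind\Big\{\sum_{i\notin T}M_i\le\frac n4+n^{2/3}\Big\}\prod_{i\in T}\Big(M_i-\frac14\Big).
\]
In the \emph{null model}, $Y$ is a fair coin.

An action whose target set $S$ does not contain $T$ has the same observed law as in the null model. If $S=T$, its reward is $1/2+(1-o(1))4^{-k-1}$. So an $\varepsilon$-optimal action must have $S=T$. If $|S|\ge9n^{2/3}$, then for large $n$ Hoeffding's inequality bounds the probability of the indicator by $e^{-2n^{1/3}}$.

Choose $T$ uniformly, and couple the run of the algorithm with its run on the null model, which is independent of $T$. A given set of size below $9n^{2/3}$ contains $T$ with probability at most $(9n^{-1/3})^k$. The success probability within $N$ rounds is therefore at most
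\[
\binom nk^{-1}+N\Big((9n^{-1/3})^k+e^{-2n^{1/3}}\Big),
\]
which gives the claim. \qed

\section{Proofs of the Lemmas}

\subsection{Proof of Lemma~\ref{lem:split}}

Given $z$, set $X_i=z_i$ if $z_i\ne\bot$. Otherwise give $X_i$ the value $v$ with probability
\[
\frac{P(X_i=v\mid\text{parents})-\gamma\,\ind\{v\in\Sigma_i\}}{1-\gamma|\Sigma_i|},
\]
which is nonnegative by the floor. Leave the other mechanisms unchanged, and let $F(z)$ be the mean of $Y$. Averaging over $Z_i$ restores the mechanism of $X_i$, while conditioning on $Z_i=v$ replaces it by the constant $v$. Since the $Z_i$ are independent, the law of the nodes given $Z_T=t$ is exactly $P_t$. \qed

\subsection{Proof of Lemma~\ref{lem:parseval}}

Let $H$ be $F$ with the coordinates touched by $b$ fixed to $b$. Its orthogonal decomposition on the product space of the other coordinates \cite[Section 8.3]{OD} is $H=\sum_TH_T$, where
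\[
H_T(z_T)=\sum_{T'\subseteq T}(-1)^{|T\setminus T'|}\E[H\mid Z_{T'}=z_{T'}],\qquad\sum_T\E H_T^2=\E H^2\le1.
\]
For a combination $t$ on $T$, the representation gives $H_T(t)=I_b(t)$. The events $Z_T=t$ are disjoint, and each has probability $\gamma^{|T|}$. Hence $\E H_T^2\ge\sum_{t\text{ on }T}\gamma^{|T|}I_b(t)^2$. Sum over $T$. \qed

\subsection{Proof of Lemma~\ref{lem:table}}

Write $F=\sum_TF_T$ as above, and set $\vartheta=\gamma^k\tau^2$. If $t$ lies on $T$, with $|T|\le k$ and $|I(t)|>\tau$, then $\E F_T^2\ge\vartheta$. For $T\subseteq[j]$, define
\[
W_j(T)=\sum_{T':\,T'\cap[j]=T}\E F_{T'}^2.
\]
Let $Z^{j,S}$ be $Z$ with the coordinates in $[j]\setminus S$ resampled independently. Then $\E[F(Z)F(Z^{j,S})]=\sum_{T\subseteq S}W_j(T)$ for $S\subseteq[j]$, so
\[
W_j(T)=\sum_{S\subseteq T}(-1)^{|T\setminus S|}\,\E[F(Z)F(Z^{j,S})].
\]
The product of two independent sampler outputs estimates each term with bias at most $2^{-k}\vartheta/8$. By Hoeffding's inequality, for $|T|\le k$ we can estimate $W_j(T)$ within $\vartheta/4$, with failure probability $\delta'$, using $O(8^k\vartheta^{-2}\log(2^k/\delta'))$ calls.

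Start with $T=\emptyset$ at level $0$. At level $j$, consider $T$ and $T\cup\{j\}$ for each survivor $T$. Keep those of size at most $k$ whose estimate is at least $\vartheta/2$. Each survivor has $W_j(T)\ge\vartheta/4$, and $\sum_TW_j(T)\le1$, so there are at most $4/\vartheta$ survivors per level. Every $T$ with $|T|\le k$ and $\E F_T^2\ge\vartheta$ survives to level $J$, because $W_j(T\cap[j])\ge\vartheta$ for all $j$.

Each final survivor supports at most $\gamma^{-k}$ combinations $t$. Estimate $I(t)$ within $\tau$ by estimating each $\mu(t')=\E[F\mid Z_{T'}=t']$, for $t'\subseteq t$, within $2^{-k}\tau$. The bias of the sampler is at most a sixteenth of this accuracy. Set all other entries to zero. A union bound over the $\poly(n,\gamma^{-k},1/\tau)$ estimates completes the proof. \qed

\end{document}
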